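# Exact Vector Compressed Sensing of Every Signal at the Minimax Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many instruments record a vector at each of $N$ locations and compress all $B$ coordinates with the same matrix. Dey and Donoho showed that, for large $B$, James Stein shrinkage then needs barely more measurements than there are nonzero vectors. Their theorem gives approximate recovery of signals with a symmetric exchangeable limiting distribution. We give exact recovery of every signal. To each $X\in\mathbb R^{N\times B}$ we attach a threshold $\delta^*(X)$ that depends only on how many nonzero rows fit into a subspace of each dimension. A polynomial time algorithm, **SpanSense**, recovers $X$ from $(\delta^*(X)+\gamma)N$ Gaussian measurements with probability $1-e^{-cN}$. Here $\gamma>0$ is arbitrary and the constants depend on $\gamma$ alone. No choice of denoisers gives Approximate Message Passing a lower threshold in terms of these counts. For rows in general position the threshold is the global minimax denoising risk. This exceeds the sparsity by $(2/e)^{B/2+o(B)}$, against order $1/B$ for James Stein. We also prove the universality that Dey and Donoho observed for their own algorithm, whenever the nonzero rows put no mass on subspaces of dimension below $B/2+1$. This dimension is sharp.

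## 1 Introduction

A hyperspectral camera produces a spectrum at each pixel, and a sequencing experiment produces a list of expression levels for each gene. In a suitable basis, most of these vectors vanish. Compressed Sensing aims to use this to take fewer measurements.

Formally, let $X\in\mathbb R^{N\times B}$ have rows $X_{i\star}$, of which $k=\epsilon N$ are nonzero. We observe
$$Y=AX,$$
where $A\in\mathbb R^{n\times N}$ has iid centered Gaussian entries. We want to reconstruct $X$ with the undersampling ratio $\delta=n/N$ as small as possible. Even an oracle that knows the support needs $\delta\ge\epsilon$. The line $\delta=\epsilon$ is called the diagonal.

For $B=1$, Basis Pursuit has a very strong kind of guarantee. Above an explicit curve, any given sparse vector is recovered exactly with overwhelming probability, whatever its amplitudes. For large $B$, the convex analogue of Basis Pursuit stays far from the diagonal. The SteinSense algorithm of Dey and Donoho (2025) comes within $2/B$ of it, but with a weaker kind of guarantee. The rows must have a limiting distribution invariant under permutations and sign changes. The conclusion is that the mean squared error vanishes when first $N$, and then the number of iterations, tends to infinity.

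Sparsity alone cannot describe the vector problem. If all rows lie on one line, the data are equivalent to those of a scalar problem, however large $B$ is. We show that the additional information needed is the number of rows lying in low dimensional subspaces. Given these numbers, amplitudes, correlations and conditioning can be arbitrary, and a guarantee of the strong kind holds at the best threshold available to Approximate Message Passing (AMP).

## 2 Related works and our contributions

The phase transition of Basis Pursuit is described in Donoho and Tanner (2009). Donoho, Johnstone and Montanari (2013) identified the transition of AMP with the minimax risk of its denoiser, including the scalar minimax rule and block James Stein. Their notion of success is small mean squared error, and their block results use a dense matrix acting on all $NB$ entries.

With one matrix $A$ for all columns, State Evolution becomes a recursion on $B\times B$ matrices (Javanmard and Montanari, 2013). Dey and Donoho (2025) analyze it when symmetry keeps those matrices proportional to the identity. They find the same transition experimentally for many other distributions and for real data.

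A separate literature studies exact recovery through rank. MUSIC needs only $k+1$ measurements when $X$ has rank $k$; see Davies and Eldar (2012). Kim, Lee and Ye (2012) and Lee, Bresler and Junge (2012) extend it to lower rank, once part of the support has been found. For rows in general position, Blanchard and Davies (2012) give sufficient conditions of order $k(1+B^{-1}\log N)$. These results do not locate a phase transition at fixed $B$.

Three questions remain.

1. Is there a threshold above which *each* matrix $X$ can be recovered exactly and efficiently, and which approaches the diagonal for typical $X$ as $B$ grows?
2. What is the best threshold that AMP can offer, and how close is it to the diagonal?
3. Why does SteinSense have the same transition without symmetry, and does it always?

Theorem 3.1, our main result, answers the first. Theorems 6.1 and 7.1 answer the second. Theorem 8.1 explains the universality and exhibits exceptions.

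There are two obstacles to Theorem 3.1. First, the error need not shrink in every direction of $\mathbb R^B$. We show that its *volume* shrinks, which yields one accurately estimated linear combination of the columns of $X$. Second, a signal of unbounded dynamic range forces us to restart many times with the same $A$. We pay for this by a union bound over all possible restarts. That requires a failure exponent independent of the number of iterations, whereas the exponent in Rush and Venkataramanan (2018) deteriorates with it. We obtain one by replacing the Onsager correction with Gram–Schmidt orthogonalization.

Several ingredients come from earlier work. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). Li and Wei (2024) write AMP iterates as combinations of iid Gaussian vectors and cover the coefficients by a net, and Montanari and Wu (2022) use orthogonalization to analyze AMP. Held-out measurements appear in Ward (2009). Projecting out selected columns and whitening again is the basic step of rank aware pursuit (Davies and Eldar, 2012). Our pivots form an approximate barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

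**Remarks on notation.** $S$ is the set of nonzero rows of $X$. For a set $T$, $X_T$ selects rows and $A_T$ selects columns. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Denoisers act on matrices row by row. For a matrix $E$ with $r$ columns, put
$$\operatorname{vol}(E)=\det(E^\top E)^{1/(2r)}.$$
The arithmetic-geometric mean inequality gives $\operatorname{vol}(E)\le\|E\|_F/\sqrt r$. We use three standard facts.

- A $\Lambda$-Lipschitz function of iid $N(0,1)$ variables exceeds its mean by $u$ with probability at most $e^{-u^2/(2\Lambda^2)}$.
- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- A family of $a$ affine functions on $\mathbb R^b$ has at most $(2a+1)^b$ sign patterns in $\{-,0,+\}^a$.

## 3 A Threshold for Every Signal

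For a denoiser $\eta:\mathbb R^r\to\mathbb R^r$ and $z\sim\mathcal N_r(0,I_r)$, let
$$R(x;\eta)=\tfrac1r\,\mathbb E\|\eta(x+z)-x\|^2,\qquad R_0(\eta)=R(0;\eta),\qquad R_*(\eta)=\sup_xR(x;\eta).$$
The identity is minimax, so $R_*\ge1$ always. For $0\le p\le\epsilon\le1$, define
$$D_r(\epsilon,p)=\epsilon+\inf_{\eta:\,R_*(\eta)<\infty}\Big\{(1-\epsilon)R_0(\eta)+p\,\big(R_*(\eta)-1\big)\Big\}.\tag{1}$$
In particular, $D_B(\epsilon,\epsilon)=M_{\rm MM}(\epsilon,B)$ is the global minimax risk over distributions with mass at least $1-\epsilon$ at the origin.

The *subspace profile* of $X$ is
$$p_r(X)=\tfrac1N\max\{|T|:\ T\subseteq S,\ \operatorname{rank}X_T\le r\}.$$
Thus $p_r(X)=\epsilon$ for $r\ge B$. The threshold of $X$ is
$$\delta^*(X)=\max_{1\le r\le B}D_r\big(\epsilon,p_r(X)\big).\tag{2}$$

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there are constants $c,C>0$ and an algorithm with input $(A,Y)$, all depending only on $\gamma$, with the following property. Let $N\ge C$ and $B\ge1$, and let $X\in\mathbb R^{N\times B}$ be any matrix. If*
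$$(\delta^*(X)+\gamma)N\le n\le N,$$
*then the algorithm returns exactly $X$ with probability at least $1-e^{-cN}$. It uses at most $C(N^4\log N+N^2B)$ operations.*

Operations are exact real arithmetic, comparisons and square roots. For large $B$ the algorithm also draws one auxiliary Gaussian matrix. It is not given the sparsity or the profile.

**Remark 3.2 (General position).** Fix $B$, and suppose that every set of at most $B$ nonzero rows is linearly independent. Then $p_r(X)\le r/N$ for $r<B$. There are denoisers of bounded risk with arbitrarily small $R_0$, so $D_r(\epsilon,p)\to\epsilon$ uniformly in $\epsilon$ as $p\to0$. Hence
$$\delta^*(X)=M_{\rm MM}(\epsilon,B)+o(1)$$
uniformly over all such $X$. No quantitative form of independence is needed.

We first show that well behaved denoisers suffice in (1). Call $\eta$ *regular* if it is Lipschitz and $\eta(y)-y\to0$ as $\|y\|\to\infty$. Call it *simple* if $\eta(y)-y$ is continuous, compactly supported and piecewise affine with finitely many pieces. Simple denoisers are regular and cost $O(1)$ operations to evaluate. For a finite measure $\pi$, let $\rho(\pi)=\inf_\eta\int R(x;\eta)\,d\pi(x)$ be its Bayes risk.

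**Lemma 3.3.** *For $a,b\ge0$,*
$$\inf_{R_*(\eta)<\infty}(aR_0+bR_*)=\inf_{\eta\text{ simple}}(aR_0+bR_*)=\sup_\nu\rho(a\delta_0+b\nu),$$
*where $\delta_0$ is the point mass at $0$, and $\nu$ ranges over orthogonally invariant probability measures with all moments finite.*

*Proof.* The third quantity is at most the first, which is at most the second. It remains to bound the second by the third.

For simple $\eta$, the risk extends continuously to $\mathbb R^r\cup\{\infty\}$, with value $1$ at $\infty$. It is convex in $\eta$, and the probability measures on this compact space form a compact convex set. By the minimax theorem of Fan (1953), there is a probability measure $\nu_0+q\delta_\infty$ for which the second quantity equals
$$\inf_{\eta\text{ simple}}\int R(x;\eta)\,d(a\delta_0+b\nu_0)(x)+bq=\rho(a\delta_0+b\nu_0)+bq.$$
The last equality holds because the Bayes rule is $y-\mathbb E[z\mid y]$, and compactly supported piecewise affine functions approximate $\mathbb E[z\mid y]$ in $L^2$.

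Restrict $\nu_0$ to a large ball. Posterior means converge pointwise as the ball grows, so by Fatou's lemma the loss in $\rho$ is arbitrarily small. Put the remaining mass, which is at least $q$, on $\mathcal N_r(0,\sigma^2I)$. This distribution has Bayes risk $\sigma^2/(1+\sigma^2)$, and $\rho$ is superadditive, so again the loss is arbitrarily small for large $\sigma$. Finally, averaging over the orthogonal group cannot decrease the concave, invariant functional $\rho$. ∎

## 4 SpanSense

In this section $B$ is fixed and constants may depend on it. The dependence is removed at the end of Section 5.

### 4.1 Estimating one direction

The inner routine works on an unknown $Z\in\mathbb R^{\tilde N\times r}$ of rank $r$. It has a main matrix $G$ with $m$ rows and a held-out matrix $G'$ with $m'$ rows. The errors $E^s=Z-Z^s$ of its iterates are unknown, but $GE^s$ and $G'E^s$ can be computed.

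> **Algorithm 1.** Input: $G$, $G'$, $GZ$, $G'Z$, a denoiser $\eta$ and an integer $t$.
>
> Start with $Z^0=0$. For $s=0,\dots,t-1$, set $Z^{s+1}=Z^s$ if $G'E^s$ has rank below $r$. Otherwise:
>
> 1. Apply Gram–Schmidt to the columns of $[GE^0,\dots,GE^s]$ from left to right, skipping dependent columns, to obtain $U$. Do the same with $G'$ to obtain $U'$.
> 2. Compute the QR factorization $U'^\top G'E^s=OL$, and put $\Theta=\sqrt m\,L^{-1}$.
> 3. Set $Z^{s+1}=\eta\big(Z^s\Theta+\sqrt m\,G^\top UO\big)\,\Theta^{-1}$.
>
> Choose $w\in\mathbb R^r$ with $\|G'Zw\|=1$ and
> $$\Delta:=\|G'E^tw\|\le\operatorname{vol}(G'E^t)/\operatorname{vol}(G'Z).$$
> Return the direction $w$, the estimate $\hat z=Z^tw$ and the score $\Delta$.

To find $w$, compute the QR factorization $G'Z=O_0L_0$. The Gram–Schmidt residuals of the columns of $G'E^tL_0^{-1}$ have lengths whose geometric mean is the required ratio. The shortest residual is $G'E^tL_0^{-1}a$ for a vector $a$ with one entry equal to $1$. Take $w=L_0^{-1}a/\|a\|$.

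### 4.2 Assembling the support

For each $r\le B$, fix a finite list $\mathcal H_r$ of simple denoisers such that, for all $0\le p\le\epsilon\le1$,
$$\min_{\eta\in\mathcal H_r}\big\{\epsilon+(1-\epsilon)R_0(\eta)+p(R_*(\eta)-1)\big\}\le D_r(\epsilon,p)+\gamma/8.\tag{3}$$
To construct it, for each $j=1,\dots,\lceil16/\gamma\rceil$ choose a simple denoiser that minimizes $R_*$, to within $\gamma/16$, subject to $R_0\le j\gamma/16$. Then (3) follows from Lemma 3.3, since a denoiser with $R_0>1$ can be replaced by the identity.

Scale $A$ to have $N(0,1)$ entries. The integers $h$ and $t$ below depend only on $\gamma$ and $B$, and are chosen in Section 5.

> **Algorithm 2 (SpanSense).** Keep a list, initially empty, of pairs $(w,P)$ with $w\in\mathbb R^B$ and $P\subseteq\{1,\dots,N\}$. Repeat the following stage.
>
> 1. Select *pivots* among the stored directions, each as far as possible from the span of the previous ones, until they span all stored directions. Let $T$ be the union of the sets stored with these at most $B$ pivots.
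> 2. From $A_T$, compute an orthonormal basis $Q$ of $\ker A_T^\top$. If $Q^\top Y=0$, return the matrix equal to $A_T^\dagger Y$ on $T$ and zero elsewhere.
> 3. Take the lexicographically first maximal independent set of columns of $Q^\top Y$. Let $r$ be its size, and let $Z$ denote the corresponding columns of $X_{T^c}$. Split $Q^\top A_{T^c}$ into its first $m$ rows $\sqrt m\,G$ and its last $m'=\lceil\gamma N/8\rceil$ rows $\sqrt{m'}\,G'$. Read $GZ$ and $G'Z$ from $Q^\top Y$.
> 4. Run Algorithm 1 with every $\eta\in\mathcal H_r$ and keep the output with the smallest score. Multiply $w$ and $\hat z$ by $2\sqrt{(4C_0+1)N}$, where $C_0=4^BB(2h^3+1)^2$. Extend $w$ to $\mathbb R^B$ by zeros.
> 5. Define $\xi\in\mathbb R^N$ by $\xi_{T^c}=\hat z$ and $\xi_T=A_T^\dagger(Yw-A_{T^c}\hat z)$.
> 6. Among the intervals $(2jh,2(j+1)h]$, $0\le j<h^2$, find one containing the fewest of the numbers $|\xi_i|$. Let $\tau$ be its midpoint. Store $w$ with $P=\{i:|\xi_i|>\tau\}$.

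The algorithm gives up if a step is undefined, or after $N(2+\log_4(C_0N))+1$ stages. The set $T$ is rebuilt from at most $B$ stored sets at every stage, so false positives do not accumulate.

## 5 Tracking SpanSense Analytically

In the following result it is essential that $c$ does not depend on $t$, and that no constant depends on $Z$.

**Theorem 5.1.** *Fix a regular denoiser $\eta$ on $\mathbb R^r$ and $\alpha\in(0,1)$. There are $q<1$ and $c>0$ such that the following holds for every $t$ and all $N\ge N_0(\eta,\alpha,t)$.*

*Suppose $m,m'\ge\alpha N$ and $m+m'\le\tilde N\le N$. Let $Z\in\mathbb R^{\tilde N\times r}$ be deterministic, of rank $r$, with $\ell$ nonzero rows. Put*
$$\bar R=(\tilde N-\ell)R_0(\eta)+\ell R_*(\eta).$$
*Let $G$ and $G'$ be independent, with iid $N(0,1/m)$ and $N(0,1/m')$ entries. With probability at least $1-e^{-cN}$, the output of Algorithm 1 satisfies:*

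*(a) $\|Zw\|\ge1/2$ and $\|Zw-\hat z\|\le2\Delta$;*

*(b) if $m\ge\bar R+\alpha N$, then $\Delta\le3q^t$.*

The proof needs two lemmas. Put $d=r(t+1)$, and take $N$ so large that $d\le\alpha N$. Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of the columns of $[E^0,\dots,E^t]$. If necessary, extend it by a fixed rule to $d$ orthonormal vectors, the columns of $V$. Let $U$ and $U'$ now denote the orthonormalizations of $GV$ and $G'V$. Write $G'V=U'K$, with $K$ upper triangular.

**Lemma 5.2.** *Almost surely, the matrices in step 1 of Algorithm 1 consist of the same number of initial columns of $U$ and of $U'$. The matrix $G'V$ has iid $N(0,1/m')$ entries. On an enlarged probability space,*
$$\sqrt m\,G^\top U=V\operatorname{diag}(\chi_1,\dots,\chi_d)+W-V\Xi.\tag{4}$$
*Here $\chi_j^2$ is chi-squared with $m-j+1$ degrees of freedom, $W\in\mathbb R^{\tilde N\times d}$ has iid $N(0,1)$ entries, and $\Xi$ is upper triangular with iid $N(0,1)$ entries on and above the diagonal.*

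*Proof.* Let $V_j$ and $U_j$ consist of the first $j$ columns. For $j=1,2,\dots$, reveal $Gv_j$ and $G'v_j$, and then $G^\top u_j$. Let $\mathcal F_j$ be the information after round $j$.

We show by induction that $GV_j$ and $G'V_j$ have full column rank, and that given $\mathcal F_j$ the blocks
$$(I-U_jU_j^\top)\,G\,(I-V_jV_j^\top),\qquad G'(I-V_jV_j^\top)$$
are distributed like the same blocks of fresh independent copies of $G$ and $G'$.

Assume this for $j-1$. Both matrices are injective on the span of $V_{j-1}$. So, on columns in that span, Gram–Schmidt skips the same columns before and after multiplication by $G$ or $G'$. If $E^0,\dots,E^s$ lie in that span, everything used to compute $Z^{s+1}$ has therefore been revealed. Since $Z$ is deterministic, $v_j$ is $\mathcal F_{j-1}$-measurable.

It follows that $G'v_j$ and $g_j=(I-U_{j-1}U_{j-1}^\top)Gv_j$ are fresh Gaussian columns of the unrevealed blocks. This gives the rank claim and the law of $G'V$. We have $u_j=g_j/\|g_j\|$, and we put $\chi_j=\sqrt m\|g_j\|$. Next, $(I-V_jV_j^\top)G^\top u_j$ is a fresh Gaussian row of what remains of the first block. Removing these columns and this row leaves independent Gaussian blocks, which completes the induction.

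Let $\Xi_j\sim\mathcal N_j(0,I)$ be independent auxiliary vectors, and set
$$W_j=\sqrt m\,(I-V_jV_j^\top)G^\top u_j+V_j\Xi_j.$$
Given the past, including the earlier auxiliary vectors, $W_j$ is standard Gaussian. Hence the $W_j$ are iid. Finally, $u_j$ is orthogonal to $Gv_i$ for $i<j$, and $\sqrt m\,u_j^\top Gv_j=\chi_j$. So $\sqrt m\,G^\top u_j=\chi_jv_j+W_j-V_j\Xi_j$, which is (4). ∎

The matrices $\Theta$ and $O$ depend on $W$, so we need a bound that is uniform in both.

**Lemma 5.3.** *For each $\zeta>0$ there is $c=c(\eta,\zeta)>0$ such that, for $N\ge N_0(\eta,\zeta,d)$, with probability at least $1-e^{-cN}$,*
$$\Phi(\Theta,O):=\|\eta(Z\Theta+WO)-Z\Theta\|_F\le\sqrt{r\bar R}+\zeta\sqrt N$$
*for all $\Theta\in\mathbb R^{r\times r}$ and all $O\in\mathbb R^{d\times r}$ with orthonormal columns.*

*Proof.* Let $\Lambda$ be the Lipschitz constant of $\eta$. For fixed $(\Theta,O)$, the matrix $WO$ is standard Gaussian and $\mathbb E\Phi^2\le r\bar R$. Hence
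$$\mathbb P\Big(\Phi(\Theta,O)>\sqrt{r\bar R}+\tfrac13\zeta\sqrt N\Big)\le e^{-\zeta^2N/(18\Lambda^2)}.\tag{5}$$
Except with probability $2e^{-N/2}$, we have $\|W\|\le3\sqrt N$. On this event $\Phi$ is $3\Lambda\sqrt N$-Lipschitz in $O$. At a cost of $\zeta\sqrt N/3$, we may restrict $O$ to a net whose size does not depend on $N$.

Fix a large integer $J$. Call $\Theta$ and $\Theta'$ equivalent if $(Z\Theta)_{ij}-l/J$ and $(Z\Theta')_{ij}-l/J$ have the same sign for all $i,j$ and all integers $|l|\le J^2$. These are affine functions of $\Theta$, so there are at most $(2Nr(2J^2+1)+1)^{r^2}$ classes.

Let $x,x',z$ be corresponding rows of $Z\Theta,Z\Theta',WO$, for equivalent $\Theta,\Theta'$. Either $\|x-x'\|\le\sqrt r/J$, or both $x$ and $x'$ have norm above $J$. Put $\psi(y)=y-\eta(y)$, $b=\sup\|\psi\|$ and $\omega_J=\sup_{\|y\|\ge J/2}\|\psi(y)\|$. Splitting the second case according to whether $\|z\|\le J/2$, we get
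$$\|\psi(x+z)-\psi(x'+z)\|\le(1+\Lambda)\sqrt r/J+2\omega_J+4b\|z\|/J.$$
Since $\Phi=\|WO-\psi(Z\Theta+WO)\|_F$, it follows that
$$|\Phi(\Theta,O)-\Phi(\Theta',O)|\le\sqrt N\,\big((1+\Lambda+12b)\sqrt r/J+2\omega_J\big).$$
By regularity, this is at most $\zeta\sqrt N/3$ for large $J$.

Apply (5) to one representative of each class and to each point of the net. The number of events is polynomial in $N$, so it affects only $N_0$ once $c$ is halved. ∎

*Proof of Theorem 5.1.* Choose $\zeta\in(0,1/4]$ so small that
$$q:=(1+2\zeta)\big(\sqrt{1-\alpha}+\zeta/\sqrt\alpha+6\Lambda\zeta\big)<1.$$
By Bartlett's decomposition, $\sqrt{m'}K$ has $N(0,1)$ entries above the diagonal, and $m'K_{jj}^2$ is chi-squared with $m'-j+1$ degrees of freedom. Consider the numbers $|K_{jj}-1|$, $|\chi_j/\sqrt m-1|$, $\|\Xi\|_F/\sqrt m$, and the Frobenius norm of the off-diagonal part of $K$. Since $d$ is fixed, for large $N$ they are all at most $\zeta$, except with probability $e^{-\zeta^2\alpha N/4}$. By (4), we then have
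$$\|K-I\|\le2\zeta,\qquad G^\top U=V+W/\sqrt m+F,\qquad\|F\|\le2\zeta.$$
Work on this event and on the event of Lemma 5.3. Neither exponent depends on $t$.

The singular values of $K$ lie in $[1/2,3/2]$. Hence
$$\tfrac12\|x\|\le\|G'x\|\le\tfrac32\|x\|\quad\text{for all }x\text{ in the span of }V.\tag{6}$$
This span contains the columns of $Z=E^0$ and of $E^t$, which proves (a).

For (b), consider a step at which $E^s$ has rank $r$. Append zero rows to $O$ so that it has $d$ rows. From $U'KV^\top E^s=G'E^s=U'OL$ we obtain
$$E^s\Theta=\sqrt m\,VK^{-1}O,\qquad\text{so}\qquad\operatorname{vol}(E^s\Theta)\ge\frac{\sqrt m}{1+2\zeta}.$$
The argument of the denoiser is therefore
$$Z^s\Theta+\sqrt m\,G^\top UO=Z\Theta+WO+\sqrt m\,\big(V(I-K^{-1})+F\big)O.$$
As $\|I-K^{-1}\|\le4\zeta$, the last term has Frobenius norm at most $6\zeta\sqrt{mr}$. We also have $\bar R\le(1-\alpha)m$ and $N\le m/\alpha$. Lemma 5.3 now gives
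$$\operatorname{vol}(E^{s+1}\Theta)\le\frac{\|E^{s+1}\Theta\|_F}{\sqrt r}\le\sqrt{\bar R}+\zeta\sqrt N+6\Lambda\zeta\sqrt m\le\frac{q\sqrt m}{1+2\zeta}.$$
Multiplication by $\Theta$ scales both volumes by the same factor, so $\operatorname{vol}(E^{s+1})\le q\operatorname{vol}(E^s)$. This also holds when $E^s$ is rank deficient, as both sides then vanish. Thus $\operatorname{vol}(E^t)\le q^t\operatorname{vol}(Z)$, and (6) gives $\Delta\le3q^t$. ∎

*Proof of Theorem 3.1.* In Steps 1 to 4, $B$ is fixed and the algorithm is SpanSense.

**Step 1: a fixed set $T$.** Let $T$ be deterministic with $|T\setminus S|\le\gamma N/8$. Since $\delta^*(X)\ge\epsilon$, we have $n-|T|\ge7\gamma N/8$. Hence $\sqrt n-\sqrt{|T|}\ge7\gamma\sqrt N/16$, and with exponentially high probability
$$\|A\|\le3\sqrt N,\qquad A_T\text{ is injective},\qquad\|A_T^\dagger\|\le4/(\gamma\sqrt N).\tag{7}$$

The matrix $Q$ depends only on $A_T$, so $Q^\top A_{T^c}$ is standard Gaussian. Almost surely it is injective on the column space of $X_{T^c}$. Consequently $Q^\top Y=0$ exactly when $S\subseteq T$, and in that case step 2 returns $X$.

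Otherwise, $Q^\top Y$ and $X_{T^c}$ have the same column dependencies. The matrix $Z$ of step 3 is then almost surely a deterministic matrix, with $r=\operatorname{rank}X_{T^c}$. It has $\tilde N=N-|T|$ rows, of which $\ell=|S\setminus T|\le p_r(X)N$ are nonzero and at most $N-k$ are zero. By (3), some $\eta\in\mathcal H_r$ has
$$\bar R\le\ell+(N-k)R_0+p_r(X)N(R_*-1)\le\ell-k+(\delta^*(X)+\gamma/8)N.$$
On the other hand, $|T|\le k-\ell+\gamma N/8$ and $m'\le\gamma N/4$, so
$$m=n-|T|-m'\ge\ell-k+(\delta^*(X)+5\gamma/8)N\ge\bar R+\gamma N/2.$$

Apply Theorem 5.1 with $\alpha=\gamma/8$ to every member of $\mathcal H_r$. Let $q<1$ be the largest contraction factor over all the lists. The selected output satisfies (a) and has score at most $3q^t$. In step 5,
$$\xi_T-X_Tw=A_T^\dagger A_{T^c}(X_{T^c}w-\hat z),$$
so (7) gives $\|\xi-Xw\|\le(13/\gamma)\|X_{T^c}w-\hat z\|$. Taking the scaling in step 4 into account,
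$$\|X_{T^c}w\|^2\ge(4C_0+1)N,\qquad\|\xi-Xw\|\le\frac{156}{\gamma}\sqrt{4C_0+1}\;q^t\sqrt N.\tag{8}$$

Call $T$ *good* if the stage run from $T$ either returns $X$ or produces $(w,\xi)$ satisfying (8). We have shown that $T$ is good with probability at least $1-e^{-c_0N}$ when $N\ge N_0(\gamma,B,t)$. Here $c_0>0$ depends only on $\gamma$ and $B$.

**Step 2: the union bound.** Let $\mathcal P$ consist of all sets that differ in at most $2N/h^2$ elements from a set of the form
$$\{i:|\langle X_{i\star},w\rangle|>1\},\qquad w\in\mathbb R^B.$$
There are at most $(4N+1)^B$ sets of this form. They are all contained in $S$, and one of them is empty. Let $\mathcal T$ be the deterministic family of unions of $B$ members of $\mathcal P$. With $H$ the binary entropy in nats and $h\ge2$,
$$|\mathcal T|\le(4N+1)^{B^2}e^{BH(2/h^2)N}.$$

First choose $h$ so that $2B/h^2\le\gamma/8$ and $BH(2/h^2)\le c_0/4$. This fixes $C_0$. Then choose $t$ so that the second bound in (8) is at most $\sqrt N$. This order of choices is possible because $c_0$ does not depend on $t$.

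Step 1 applies to every $T\in\mathcal T$. For large $N$, all of them are good with probability at least $1-e^{-c_0N/2}$. Steps 3 and 4 are deterministic on this event.

**Step 3: the algorithm stays in $\mathcal T$.** We show by induction that every stored set lies in $\mathcal P$. If this holds so far, the current $T$ lies in $\mathcal T$. The stage then returns $X$, or produces $\xi$ with $\|\xi-Xw\|\le\sqrt N$.

Compare the new set $P$ with $\{i:|(Xw)_i|>\tau\}$. If they disagree at $i$, then either $|\xi_i-(Xw)_i|\ge h$, or $|\xi_i|$ lies in the selected interval. Each alternative holds for at most $N/h^2$ indices. So $P\in\mathcal P$.

**Step 4: the algorithm stops.** Let $w_1,w_2,\dots$ be the pivots of a stage, and write a stored direction as $\sum_ja_jw_j$. Take its inner product with the $j$th Gram–Schmidt vector of the pivots. By the greedy choice, no stored direction has a larger component along this vector than $w_j$. Hence $|a_j|\le1+\sum_{l>j}|a_l|$, and so $\sum_j|a_j|\le2^B$.

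Let $\nu_i$ be the largest value of $\langle X_{i\star},w\rangle^2$ over the stored directions, with $\nu_i=0$ initially. These numbers never decrease. The estimate $\xi$ that accompanied $w_j$ is bounded by $2h^3$ outside $T$, and is within $\sqrt N$ of $Xw_j$. Therefore $\|X_{T^c}w_j\|\le(2h^3+1)\sqrt N$, and
$$\sum_{i\notin T}\nu_i\le4^B\sum_j\|X_{T^c}w_j\|^2\le C_0N.\tag{9}$$
If the stage does not return, then by (8) and (9) its new direction $w$ satisfies
$$\sum_{i\notin T}\langle X_{i\star},w\rangle^2\ge\sum_{i\notin T}(4\nu_i+1).$$
So for some $i\notin T$, the value $\nu_i$ increases to at least $4\nu_i+1$. Charge the stage to this row.

After $j$ charges a row has $\nu_i\ge4^{j-1}$. By (9), it can be charged only while $\nu_i\le C_0N$. Each row is thus charged at most $2+\log_4(C_0N)$ times. The algorithm returns $X$ within its allowance of $O(N\log N)$ stages, each of which costs $O(N^3)$ operations.

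**Step 5: arbitrary $B$.** Choose $B_0=B_0(\gamma)$ with $M_{\rm MM}(\epsilon,B_0)\le\epsilon+\gamma/2$ for all $\epsilon$. This is possible by Theorem 7.1(a), whose proof is independent of this section. If $B\le B_0$, use the result just proved.

If $B>B_0$, draw an independent Gaussian matrix $\Omega\in\mathbb R^{B\times B_0}$. Almost surely,
$$\operatorname{rank}(X_T\Omega)=\min(\operatorname{rank}X_T,B_0)\quad\text{for every }T.$$
So $X\Omega$ has support $S$, and $p_r(X\Omega)=p_r(X)$ for $r<B_0$. It follows that $\delta^*(X\Omega)\le\delta^*(X)+\gamma/2$. Run SpanSense on $(A,Y\Omega)$ with margin $\gamma/2$. This reveals $S$, and then $X_S=A_S^\dagger Y$. All constants now depend only on $\gamma$. ∎

## 6 Fundamental Limit of Approximate Message Passing

Consider the general vector AMP algorithm of Dey and Donoho (2025, Algorithm 4), with Lipschitz denoisers $\eta_t$. Suppose that $n/N\to\delta$, and that the empirical distribution of the rows converges to $\mu$ together with all its moments. The limiting mean squared error at iteration $t$ is then $\operatorname{Tr}(\Sigma_t)/B$ (Javanmard and Montanari, 2013; Dey and Donoho, 2025, Section 9), where
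$$\Sigma_0=\mathbb E\,xx^\top,\qquad\Sigma_{t+1}=\mathbb E\,e_te_t^\top,\qquad e_t=\eta_t\big(x+(\Sigma_t/\delta)^{1/2}z\big)-x.\tag{10}$$
Here $x\sim\mu$ and $z\sim\mathcal N_B(0,I)$ are independent. We show that no denoisers improve on (2), even if they are designed for $\mu$.

**Theorem 6.1.** *Let $0\le p_1\le\dots\le p_B=\epsilon\le1$ and $0<\delta<\max_rD_r(\epsilon,p_r)$. There is a distribution $\mu$ with all moments finite such that*
$$\mu(V\setminus\{0\})\le p_{\dim V}\quad\text{for every nonzero subspace }V\subseteq\mathbb R^B,$$
*and such that (10) gives $\operatorname{Tr}\Sigma_t\ge\delta$ for all $t$ and all sequences of denoisers.*

*Proof.* Choose $r$ with $D_r(\epsilon,p_r)>\delta$. Let $\Pi$ be the orthogonal projection onto an $r$-dimensional subspace $V_0$. For an orthogonally invariant distribution $\nu$ on $V_0$ with all moments finite, put
$$\mu=(1-\epsilon)\delta_0+p_r\nu+(\epsilon-p_r)\,\mathcal N_B(0,\sigma^2I).$$
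A proper subspace $V$ has $\mu(V\setminus\{0\})=0$ unless it contains $V_0$. In that case the mass is at most $p_r\le p_{\dim V}$.

Consider estimating $x\sim\mu$ from $y=x+\Pi z$. The component orthogonal to $V_0$ is seen exactly, and it reveals whether $x$ came from the last term of $\mu$. (That term is absent if $r=B$.) By invariance, the error matrix of $\mathbb E[x\mid y]$ is $\lambda\Pi$, where
$$\lambda=\rho\big((1-\epsilon)\delta_0+p_r\nu\big)+(\epsilon-p_r)\frac{\sigma^2}{1+\sigma^2}.$$
By Lemma 3.3, the supremum of $\lambda$ over $\nu$ and $\sigma$ is $D_r(\epsilon,p_r)$. Choose them so that $\lambda>\delta$.

Every estimator based on $y$ and independent randomness has error matrix $\succeq\lambda\Pi$. The zero estimator gives $\Sigma_0\succeq\lambda\Pi$. If $\Sigma_t\succeq\lambda\Pi$, then $\Sigma_t/\delta\succeq\Pi$, so the input of $\eta_t$ can be simulated by adding independent Gaussian noise to $y$. Hence $\Sigma_{t+1}\succeq\lambda\Pi$, and the result follows by induction. ∎

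## 7 Distance to the Diagonal

For $\beta>0$, consider the regular denoiser
$$\eta_\beta(y)=\big(1-\beta/\|y\|^2\big)_+\,y.$$
In dimension $B\ge3$, James Stein takes $\beta=B-2$, and its minimax risk is $M_{\rm JS}(\epsilon,B)=\epsilon+(1-\epsilon)R_0(\eta_{B-2})$. It is classical that minimaxity persists up to $\beta=2(B-2)$ (James and Stein, 1961), and enlarged constants are used in block thresholding (Cai, 1999). We show that this doubled constant approaches the diagonal at the best possible exponential rate.

**Theorem 7.1.**

*(a) For $r\ge3$ and all $p\le\epsilon$,*
$$D_r(\epsilon,p)-\epsilon\le R_0(\eta_{2(r-2)})\le\frac{12\,(2/e)^{r/2}}{r(r-2)}.$$

*(b) For fixed $\epsilon\in(0,1)$, as $B\to\infty$,*
$$M_{\rm MM}(\epsilon,B)-\epsilon=(2/e)^{B/2+o(B)},\qquad M_{\rm JS}(\epsilon,B)-\epsilon\sim(1-\epsilon)/B.$$

*(c) Consider a sequence of signals, of any dimensions, whose sparsities converge to $\epsilon\in(0,1)$. Then $\delta^*(X)\to\epsilon$ if and only if $p_r(X)\to0$ for every fixed $r$.*

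**Remark 7.2.** At $B=50$, the gap for SteinSense is about $0.02(1-\epsilon)$, while the bound in (a) is below $3\times10^{-6}$.

Let $\mathcal R_\beta(x)$ be the risk matrix of $\eta_\beta$ at mean $x$ under unit noise.

**Lemma 7.3.** *The function $\mathcal R_\beta$ is bounded and continuous, equals $R_0(\eta_\beta)I$ at $0$, and tends to $I$ at infinity. Let $\Pi$ be an orthogonal projection of rank $r\ge1$.*

*(a) If $2r\ge\beta+4$, then $\operatorname{Tr}(\Pi\mathcal R_\beta(x))\le r$ for all $x$.*

*(b) If $2r<\beta+4$, then $\operatorname{Tr}(\Pi\mathcal R_\beta(x))>r$ for all sufficiently large $x$ in the range of $\Pi$.*

*Proof.* The first assertions follow from regularity and rotational symmetry. Put $\psi(y)=y-\eta_\beta(y)$ and $y=x+z$. Gaussian integration by parts (Stein, 1981) gives $\mathcal R_\beta(x)=I+\mathbb E[\psi\psi^\top-2\operatorname{Jac}\psi]$. Hence $\operatorname{Tr}(\Pi\mathcal R_\beta(x))=r+\mathbb Ef(y)$, where
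$$f(y)=\begin{cases}\|\Pi y\|^2-2r,&\|y\|^2\le\beta,\\[4pt]\dfrac{\beta}{\|y\|^2}\Big((\beta+4)\dfrac{\|\Pi y\|^2}{\|y\|^2}-2r\Big),&\|y\|^2>\beta.\end{cases}$$
In case (a), $f\le0$. For (b), note that $f$ is bounded and that the event $\|y\|<\|x\|/2$ has exponentially small probability. Dominated convergence gives $\|x\|^2\,\mathbb Ef(y)\to\beta(\beta+4-2r)>0$ as $x\to\infty$ in the range of $\Pi$. ∎

*Proof of Theorem 7.1.* (a) Lemma 7.3(a) with $\Pi=I$ gives $R_*(\eta_{2(r-2)})=1$, which proves the first inequality. Comparing chi-squared densities,
$$R_0(\eta_\beta)=\frac1r\,\mathbb E\frac{(\chi_r^2-\beta)_+^2}{\chi_r^2}=\frac{\mathbb E(\chi^2_{r-2}-\beta)_+^2}{r(r-2)},\tag{11}$$
where subscripts now denote degrees of freedom. We have $u_+^2\le64e^{-2}e^{u/4}$ and $\mathbb E\exp((\chi^2_j-2j)/4)=(2/e)^{j/2}$. With $j=r-2$, these give the second inequality, since $32/e<12$.

(b) The claim about $M_{\rm JS}$ follows from (11) and the central limit theorem, as the normalized fourth moments are bounded. The upper bound on $M_{\rm MM}$ is (a). For the lower bound, (1) and $R_*\ge1$ imply
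$$D_r(\epsilon,p)-\epsilon\ge\rho(a\delta_0+b\nu)-b\tag{12}$$
for every distribution $\nu$, whenever $0\le a\le1-\epsilon$ and $0\le b\le p$.

Take $r=B$, $p=\epsilon$, $a=1-\epsilon$ and $\nu=\mathcal N_B(0,uI)$ with $u>1$. Take $b=e^{-\theta B}$ with $\theta>\frac12(u-\log(1+u))$. The Bayes rule is $\pi(y)\frac u{1+u}y$, where the posterior probability of the component $\nu$ satisfies
$$\pi(y)\le\frac ba\exp\Big(\frac{u\|y\|^2}{2(1+u)}-\frac B2\log(1+u)\Big).$$
When $x\sim\nu$ we have $\|y\|^2/B\to1+u$, so $\pi(y)\to0$ in probability. Counting only the error on this component,
$$\rho(a\delta_0+b\nu)\ge b\Big(\frac u{1+u}+\frac{u^2}{(1+u)^2}\,\mathbb E\frac{(1-\pi(y))^2\|y\|^2}B\Big)\ge b\,(u-o(1)).$$
By (12), the gap is at least $e^{-\theta B}(u-1-o(1))$. Now let $u\downarrow1$ and $\theta\downarrow\frac12(1-\log2)$.

(c) If every $p_r$ tends to $0$, use (a) for large $r$ and Remark 3.2 for the finitely many others. Conversely, suppose that $p_r\ge p>0$ along a subsequence. Replacing $r$ by $\min(r,B)$ and passing to a further subsequence, we may assume that $r$ is fixed and at most $B$. Take $a=(1-\epsilon)/2$, and let $\nu$ be a point mass at a vector of squared norm $2r$. As $b\to0$, the posterior mean for $a\delta_0+b\nu$ tends to $0$ pointwise, so $\liminf\rho(a\delta_0+b\nu)/b\ge2$. For a small fixed $b$, (12) then bounds the gap below by $b/2$. ∎

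## 8 Universality of SteinSense, and Its Exceptions

Let $B\ge3$ and $\Gamma_t=\Sigma_t/\delta$. The State Evolution of SteinSense is (10) with $\eta_t(y)=\Gamma_t^{1/2}\eta_{B-2}(\Gamma_t^{-1/2}y)$. Equivalently,
$$\Gamma_{t+1}=\Gamma_t^{1/2}K_t\,\Gamma_t^{1/2},\qquad K_t=\frac1\delta\int\mathcal R_{B-2}(\Gamma_t^{-1/2}x)\,d\mu(x).\tag{13}$$
Throughout this section, $\mu(\{0\})=1-\epsilon\in(0,1)$, and $\mu$ has a finite nonsingular second moment matrix. Write $M=M_{\rm JS}(\epsilon,B)$.

**Theorem 8.1.**

*(a) If $\delta<M$, then $\Sigma_t$ does not converge to $0$, whatever $\mu$ is.*

*(b) Suppose that $\mu(V\setminus\{0\})=0$ for every subspace $V$ with $\dim V<B/2+1$. If $\delta>M$, then $\Sigma_t\to0$ geometrically.*

*(c) Let $1\le r<B/2+1$ and $0<p<\epsilon$. Let $\nu$ be uniform on the unit sphere of an $r$-dimensional subspace, and let*
$$\mu=(1-\epsilon)\delta_0+p\nu+(\epsilon-p)\,\mathcal N_B(0,\sigma^2I).$$
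*For large $\sigma$ there is $\delta>M$ for which $\inf_t\operatorname{Tr}\Sigma_t>0$.*

**Remark 8.2.** Parts (a) and (b) give the exact transition for every distribution whose nonzero part has a density. This covers the absolute Gaussian, exponential and mixed continuous experiments of Dey and Donoho, though not their Poisson experiments. By (c), an arbitrarily small mass on a subspace of any excluded dimension can break universality.

*Proof of Theorem 8.1.* Put $\theta=(1-\epsilon)R_0(\eta_{B-2})\in(0,1)$, so that $M=\theta+\epsilon<1$. The atom at $0$ gives $K_t\succeq(\theta/\delta)I$, so every $\Gamma_t$ is nonsingular. By Lemma 7.3 and dominated convergence, along any sequence of times,
$$\|\Gamma_t^{-1/2}x\|\to\infty\text{ for }\mu\text{-almost every }x\ne0\quad\Longrightarrow\quad K_t\to(M/\delta)I.\tag{14}$$

(a) If $\Gamma_t\to0$, then (14) gives $\Gamma_{t+1}\succeq\Gamma_t\succ0$ for all large $t$. This is a contradiction.

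(b) Let $r=\lceil B/2+1\rceil\le B$. By Lemma 7.3(a), $\operatorname{Tr}(\Pi K_t)\le rM/\delta$ for every orthogonal projection $\Pi$ of rank $r$. So the product of the $r$ largest eigenvalues of $K_t$ is at most $(M/\delta)^r$.

The product of the $r$ largest singular values is submultiplicative, being the norm of the $r$th exterior power. By (13), this product for $\Gamma_t$ tends to $0$. Hence so does the $r$th largest eigenvalue $\lambda_r(\Gamma_t)$.

Let $V_t$ be the span of the leading $r-1$ eigenvectors of $\Gamma_t$. Then
$$\|\Gamma_t^{-1/2}x\|\ge\operatorname{dist}(x,V_t)\big/\sqrt{\lambda_r(\Gamma_t)}.$$
Every subsequence has a further subsequence along which $V_t$ converges to some $V$. Since $\dim V=r-1<B/2+1$, almost every nonzero $x$ lies outside $V$, and (14) applies. Thus $K_t\to(M/\delta)I$ along the whole sequence, which proves geometric convergence.

(c) Let $\Pi$ project onto the given subspace. By invariance, $\Gamma_t=g_t\Pi+g_t'(I-\Pi)$, and $g_{t+1}/g_t=\operatorname{Tr}(\Pi K_t)/r$. By Lemma 7.3(b) and continuity, there are $g\in(0,1]$ and $\kappa>0$ such that, whenever $g_t\in[\theta g,g]$, the component $p\nu$ contributes at least $p+2\kappa$ to $\delta g_{t+1}/g_t$.

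For $g_t\le1$ we have $\|\Gamma_t^{-1/2}x\|\ge\|\Pi x\|$. So, for large $\sigma$, the Gaussian component contributes at least $\epsilon-p-\kappa$. The atom contributes $\theta$.

Take $M<\delta\le\min(1,M+\kappa)$. Then $g_{t+1}\ge g_t$ whenever $g_t\in[\theta g,g]$, and $g_{t+1}\ge\theta g_t$ always. For large $\sigma$ we have $g_0\ge g$. By induction, $g_t\ge\theta g$ for all $t$. ∎

## 9 Conclusion

Every row sparse matrix can be recovered exactly, in polynomial time, above a threshold computed from its subspace profile. In terms of that profile, no choice of AMP denoisers does better. The threshold reaches the diagonal precisely when no subspace of bounded dimension holds a positive fraction of the nonzero rows.

The lower bound concerns AMP, and we do not claim it for all polynomial time algorithms. SpanSense assumes Gaussian matrices, noiseless data and exact arithmetic, and its constants are too large for practice. Since $\delta^*(X)$ is discontinuous in $X$, a theory with noise should count rows *near* a subspace. A practical consequence that can be tested now is to double the James Stein constant in SteinSense.
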